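# Learning in Games without Timestamps: Constant Regret from Anonymous, Aggregated Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning in games where a player observes, in each round, only the sum of the delayed loss vectors that reach it. It is told neither which rounds they come from nor how many there are. We give an uncoupled algorithm, *Dyadic-Anchor Tilted Hedge* (DAT-Hedge), that takes no input about the delays or the horizon. In every finite general-sum game with $N$ players and $m$ actions, it guarantees each player regret $O(\sqrt N\log m\cdot(\sigma+1)\log^7(d+2))$. Here $\sigma$ is the largest number of that player's own loss vectors outstanding at once, and $d$ is its longest delay. Delays may be adversarial and may differ across players, who do not communicate. The factor $\sigma+1$ is optimal. A safeguarded version also has regret $\tilde O(\sqrt{T+d_{\rm tot}})$ against arbitrary opponents, where $d_{\rm tot}$ is the total delay. When the number of arrivals is visible, the self-play guarantee extends to all smooth convex games.

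## 1 Introduction

Players who all run an optimistic algorithm can have far less regret than the adversarial rate $\sqrt T$ [RS13, SALS15]. With immediate feedback, individual regret can even be bounded independently of $T$ in every finite game [LFO26, ALM26, SP26].

These guarantees are sensitive to timing. A delay of one round already breaks the fast rate of standard optimism, although a fixed, known delay can be compensated [FAA25]. Esposito, Jacobsen, Qiu, Ryabchenko and Zhang [EJQRZ26] handled arbitrary unknown delays in zero-sum games. Their multi-anchor method, MAO-OMD, has the optimal regret $O(\sigma+1)$, where $\sigma$ is the largest backlog of missing gradients.

MAO-OMD learns the delays as they occur, and it relies on them throughout. When a gradient arrives, the update subtracts the hint used in that gradient's round and anchors at the action played in that round. If the players have different delays, they must also tell each other which rounds they have received.

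Aggregated feedback carries none of this information. A firm that reads its daily revenue does not see which past decisions produced it. Such *anonymous* feedback is well studied for bandits [PASG18, CCCGM22]. Against an adversary, gradient descent needs only the sum of the arriving gradients, given a step size tuned to the total delay [QK15]. We know of no comparable result for fast rates in games, which leads to our question:

*Can one fixed algorithm, which never learns when its feedback was generated, obtain near-optimal fast rates in every game and under every pattern of delays?*

### 1.1 Our results

Such an algorithm exists. Precise statements appear in Section 3.

> **Theorem (informal).** There is a deterministic algorithm that sees only the sum of the arriving loss vectors and stores $O(\log T)$ vectors. If all players of a finite general-sum game use it, each has regret $O\big(\sqrt N\log m\cdot(\sigma+1)\log^7(d+2)\big)$ at every horizon, where $\sigma$ and $d$ are that player's own largest backlog and longest delay.

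For bounded delays the regret is independent of $T$. For arbitrary delays it is $\tilde O(\sigma+1)$, because $d\le T$. Without delays it matches the $O(\sqrt N\log m)$ bound of [SP26]. The factor $\sigma+1$ is necessary even with timestamps: a player who gets no feedback before its first $\sigma+1$ decisions loses at least $(\sigma+1)/2$ on one of the constant loss vectors $(0,1)$ and $(1,0)$.

Relative to [EJQRZ26], we remove timestamps, arrival counts, communication, and the assumption of nonnegative social regret. We pay a factor polylogarithmic in $d$, so their bound remains sharper in their setting.

The proof rests on a stronger notion of stability. The usual analyses control the squared movement between consecutive rounds. We control the squared movement along *every* chain of rounds, that is, the 2-variation of the play. A delay pattern with backlog $\sigma$ decomposes into chains of total weight $\sigma$. A player with small 2-variation can therefore pay for any pattern without knowing which one occurred.

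Section 2 fixes notation and Section 3 states the main results. Section 4 gives two impossibility results. Sections 5 and 6 present and analyze the algorithm, and Section 7 treats smooth convex games. Further related work is in Appendix A.

## 2 Setting and notation

We write $\lg=\log_2$ and use $\odot$ for the coordinatewise product. The letter $C$ denotes a universal constant that may change between occurrences.

**Online protocol.** In round $t\le T$, a player chooses $x_t$ in the simplex $\Delta_m$, $m\ge2$, and a loss vector $g_t\in[0,1]^m$ is generated. The player then observes only

$$y_t=\sum_{s\le t}P_{s,t}\,g_s,\qquad P_{s,t}\ge0,\qquad \sum_tP_{s,t}\le1 .$$

The *schedule* $P$ is hidden. We call $P_{s,t}g_s$ a *piece* of $g_s$, with *mass* $P_{s,t}$. Ordinary delays correspond to $P_{s,s+d_s}=1$, but a vector may also be spread over many rounds. Our upper bounds hold pathwise, so losses and schedules may be chosen adaptively. The regret and the *observed regret* are

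$$\mathrm{Reg}_T=\max_{u\in\Delta_m}\sum_{t\le T}\langle g_t,x_t-u\rangle,\qquad \widehat{\mathrm{Reg}}_T=\max_{u\in\Delta_m}\sum_{t\le T}\langle y_t,x_t-u\rangle .$$

**Finite games.** There are $N$ players, each with at most $m$ actions and losses in $[0,1]$. The vector $g^p_t$ lists the expected losses of player $p$'s actions against the others' mixed strategies in round $t$. Each player has its own schedule.

**Delay-induced notation.** The *backlog* after round $t$ is $\sigma_t=t-\sum_{s\le r\le t}P_{s,r}$, with $\sigma_0=0$. Put $\sigma=\max_{t\le T}\sigma_t$ and $d_{\rm tot}=\sum_{t\le T}\sigma_t$. The *longest delay* $d$ is the least integer $d\ge0$ such that every $g_s$ with $s+d\le T$ has fully arrived by round $s+d$. Thus $\sigma\le d\le T$. Since $\sigma_t\le\sigma_{t-1}+1$, we also have $\sigma^2\le2d_{\rm tot}$.

**Variation.** Let $H(x,x')=\|\sqrt x-\sqrt{x'}\|_2$ be the Hellinger distance, so that $H^2\le2$. Let $\mathrm{Cov}_x$ denote covariance under $x$, and put $\|v\|_x^2=\mathrm{Cov}_x(v,v)$. For a sequence $z$ in a metric space with distance $\rho$, define

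$$V_n(z)=\sup\Big\{\sum_i\rho^2(z_{s_i},z_{t_i}) : s_1<t_1\le s_2<t_2\le\cdots,\ \ t_i-s_i\le n\Big\}.$$

We use $\rho=H$ for strategies and the $\ell_\infty$ distance for losses. The quantity $V_1$ is the usual second-order path length, and $V_\infty$ is the squared 2-variation. Elementary properties of $H$ are collected in Fact 1 (Appendix C).

## 3 Main results

DAT-Hedge has two parameters, $L\ge1$ and $\Lambda\ge\max\{1,\log m\}$. Its basic guarantee concerns a single player.

**Theorem 1.** *There are universal constants $C_0,C_1$ for which DAT-Hedge satisfies the following at every horizon $T$.*

*(i) For all losses and schedules, $V_n(x)\le C_0\Lambda\lg^5(2n)$ for all $n\ge1$.*

*(ii) If $V_n(g)\le L^2C_0\Lambda\lg^5(2n)$ for all $n\ge1$, then for every schedule*

$$\max\{\mathrm{Reg}_T,\widehat{\mathrm{Reg}}_T\}\le C_1L\Lambda(\sigma+1)\lg^7(d+2).$$

The proof is in Section 6. Part (i) is unconditional, so one player's delays never affect another player's bound.

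**Fast rates when all players run DAT-Hedge.**

**Theorem 2.** *Suppose all players of a finite game run DAT-Hedge with $L=\sqrt N$ and $\Lambda=\max\{1,\log m\}$. Then for all schedules, every horizon $T$ and every player $p$,*

$$\max\{\mathrm{Reg}^p_T,\widehat{\mathrm{Reg}}{}^p_T\}\le R_T^p:=C_1\sqrt N\,\Lambda\,(\sigma^p+1)\lg^7(d^p+2).$$

*Proof.* Each coordinate of $g_t^p$ is the expectation of a fixed $[0,1]$-valued function under $\bigotimes_{j\ne p}x_t^j$. By Fact 1(b,c),

$$\|g_s^p-g_t^p\|_\infty^2\le\sum_{j\ne p}H^2(x_s^j,x_t^j).$$

Hence $V_n(g^p)\le\sum_{j\ne p}V_n(x^j)$. Theorem 1(i) for the opponents now gives the hypothesis of Theorem 1(ii) for player $p$. ∎

Consequently, the time average of the joint distributions of play is a $(\max_pR_T^p/T)$-approximate coarse correlated equilibrium. In a two-player zero-sum game, the averaged strategies have duality gap at most $(R_T^1+R_T^2)/T$.

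**Regret against arbitrary opponents.** Let $0\le\Theta_1\le\Theta_2\le\cdots$ be thresholds, with $\Theta_t$ known by the end of round $t$. *Safeguarded* DAT-Hedge switches to a fallback rule (Section 6.5) as soon as $\widehat{\mathrm{Reg}}_t>\Theta_t$.

**Theorem 3.** *For all losses and schedules, safeguarded DAT-Hedge satisfies*

$$\mathrm{Reg}_T\le\Theta_T+C\sqrt{\Lambda(T+d_{\rm tot})}\,\lg^{5/2}(2T).$$

*If all players use it, with the parameters of Theorem 2 and with $\Theta^p_t\ge R_t^p$ for all $t\le T$, then nobody switches and Theorem 2 applies.*

The choice $\Theta_t=\sqrt T$ uses no information about the delays. It attains the minimax rate $\sqrt{T+d_{\rm tot}}$ up to logarithms, and it preserves Theorem 2 whenever $\max_pR_T^p\le\sqrt T$.

If arrival counts are visible, a player knows its backlog and can take $\Theta_t$ to be $R_t^p$ with $d^p$ replaced by $t$. Both guarantees then hold at every horizon.

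**Additional results.** Theorem 4 in Section 7 extends Theorem 2 to smooth convex games in arbitrary norms, provided the players see the number of arrivals along with their sum.

## 4 Two limitations of anonymous feedback

The results of this section explain the form of Theorem 1. They are proved in Appendix B.

First, the bound in Theorem 1(ii) must grow with $d$.

**Proposition 1.** *Fix $R>0$ and any learner, possibly randomized, that sees the horizon and the sum and number of arriving vectors. There are a horizon, losses $g_t=(\frac12+\xi_t,\frac12)$ with $\sum_t\xi_t^2\le\frac14$, and ordinary delays with $\sigma\le2$, for which $\mathbb E\,\mathrm{Reg}_T\ge R$.*

These losses have $V_\infty(g)\le4\sum_t\xi_t^2\le1$. With timestamps, the BOLD reduction [JGS13] applied to gradient descent with a constant step size has regret $O(1)$ on them. So anonymity has a real cost, and by Theorem 1 that cost is at most polylogarithmic in $d$. Proposition 1 concerns arbitrary stable loss sequences. It is not a lower bound for self-play.

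Second, on general action sets it matters that each piece is parallel to the gradient it comes from.

**Proposition 2.** *Suppose each gradient may be cut into two arbitrary vectors of norm at most $3$, delivered in its own round and in the next. For every deterministic learner and every fifth power $T$, there is a fixed convex, $4$-smooth, $2$-Lipschitz loss on a Euclidean unit ball on which the regret is at least $T^{1/5}/2$.*

## 5 Hedge with dyadic anchors and tilting

Suppose a base learner computes $w_{t+1}$ from $y_1,\dots,y_t$. Up to undelivered mass, its regret is

$$\sum_t\langle y_t,w_{t+1}-u\rangle+\sum_{s,t}P_{s,t}\langle g_s,w_s-w_{t+1}\rangle .$$

The first sum is the regret of a learner that sees each loss before acting, and it is easy to control. By Fact 1(b), the second is bounded by a small multiple of the *variances* of the losses plus a multiple of the *movement* $\sum P_{s,t}H^2(w_s,w_{t+1})$. We use one device for each.

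To control movement along an unknown schedule, we anchor at all time scales. A *run* with parameter $\beta>0$ starts from the uniform distribution $v_0$. On its $i$-th input $Y_i$ it outputs

$$v_i=\arg\min_{v\in\Delta_m}\Big\{\langle Y_i,v\rangle+\beta\sum_{j\ge0:\,2^j\mid i}a_j\,\mathrm{KL}(v\,\|\,v_{i-2^j})\Big\},\qquad a_j=\frac1{(j+1)(j+2)}.\tag{DA}$$

This is an instance of the multi-anchor update of [EJQRZ26], with weights that ignore the delays. It is a Hedge step from a weighted geometric mean of the anchors, and it needs one stored vector per scale $j$. The *energy* of the run is

$$\mathcal E=\sum_i\sum_{j:\,2^j\mid i}a_jH^2(v_i,v_{i-2^j}).$$

To control variance, we *tilt* the base distribution away from recent feedback. Every piece enters a tilt once, whenever it arrives. The tilt then gains a multiple of that piece's variance, up to an error measuring how far the losses have moved in the meantime.

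### 5.1 Windows and epochs

Tilting also causes movement. We therefore update once per *window* of $b$ rounds and interpolate between updates. When enough movement has accumulated, the *epoch* ends and $b$ doubles. The analysis shows that once $b$ is large relative to the backlog, a completed epoch earns enough negative regret to pay for the next ones.

**Algorithm 1 (DAT-Hedge).** Initialize $B=0$, $k=1$, and $z_{-1}=z_0=$ uniform. For $e=1,2,\dots$:

1. Set $b=2^e$, $c=1/(Le^2)$ and $X=0$. Start a fresh run of (DA) with $\beta=Le^32^e$.
2. Repeat the following steps, which form window $k$, until $e\,\mathcal E+X\ge e^2\Lambda$.
   - For $i=1,\dots,b$: play $\cos^2(\frac{\pi i}{2b})z_{k-2}+\sin^2(\frac{\pi i}{2b})z_{k-1}$ and observe $y$. Add $y$ to the buffer $B$, then remove from it the vector $\tilde y=B/\max\{1,\|B\|_\infty/2\}$.
   - Let $Y_k$ be the sum of these $b$ vectors $\tilde y$. Feed $Y_k$ to (DA) and call the output $w_k$.
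   - Set $h_k=Y_k/(2b)$ and $z_k=w_k\odot\big(\mathbf 1-c(h_k-\langle h_k,w_k\rangle\mathbf 1)\big)$.
   - Increase $X$ by $c^2\|h_k\|_{w_k}^2$ and $k$ by one.

The buffer ensures that $h_k\in[0,1]^m$, so $z_k$ is a distribution by Fact 1(d).

## 6 Regret analysis of DAT-Hedge

Let $W_k$ be the set of rounds in window $k$, and let $b_k,c_k$ be its parameters. Write $x_t=\sum_k\omega_{k,t}z_k$ for the interpolation. Define $\bar w_t=\sum_k\omega_{k,t}w_k$, with $w_{-1}=w_0$ uniform. For $k\ge1$, the weights $\omega_{k,\cdot}$ are supported on $W_{k+1}\cup W_{k+2}$. Since $\sum_{i=1}^b\sin^2(\frac{\pi i}{2b})=\frac{b+1}2$,

$$\sum_t\omega_{k,t}=\tfrac12(b_{k+1}+b_{k+2})\in[b_k,3b_k].\tag{1}$$

One window increases $\mathcal E$ by at most $2$ and $X$ by at most $1$. Throughout epoch $e$ we therefore have

$$\mathcal E\le e\Lambda+2,\qquad X\le e^2\Lambda+1.\tag{2}$$

### 6.1 Results for dyadic anchors

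**Lemma 1.** *At any point of a run of (DA), for all $u\in\Delta_m$ and $n\ge1$,*

$$\sum_i\langle Y_i,v_i-u\rangle\le\beta(\Lambda-\mathcal E),\qquad V_n(v)\le4\lg^3(2n)\,\mathcal E .$$

*Proof.* First-order optimality and the three-point identity give, as in [EJQRZ26, Lemma 2],

$$\langle Y_i,v_i-u\rangle\le\beta\sum_{j:\,2^j\mid i}a_j\big[\mathrm{KL}(u\|v_{i-2^j})-\mathrm{KL}(u\|v_i)-\mathrm{KL}(v_i\|v_{i-2^j})\big].$$

For fixed $j$, the first two terms telescope along the multiples of $2^j$ to at most $\Lambda$. The first claim follows from $\sum_ja_j=1$ and $\mathrm{KL}\ge H^2$.

For the second claim, let $J=\lfloor\lg n\rfloor$. An interval $[s,t]$ of length at most $n$ splits into dyadic intervals $[i-2^j,i]$ with $2^j\mid i$, at most two for each $j\le J$. By the triangle and Cauchy–Schwarz inequalities, $H^2(v_s,v_t)$ is at most $2\sum_{j\le J}a_j^{-1}\le4(J+1)^3$ times the sum of the corresponding terms of $\mathcal E$. Intervals with disjoint interiors use different terms. ∎

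### 6.2 From schedules to variation

**Lemma 2.** *Let $\mu_{s,t}\ge0$ be supported on pairs with $s<t\le s+n$. Suppose $\sum_{s\le r<t}\mu_{s,t}\le q$ for every $r$. Then $\sum\mu_{s,t}\rho^2(z_s,z_t)\le qV_n(z)$.*

*Proof.* Add weight to the arcs $(r,r+1)$ until every cut carries exactly $q$. The weights now form an acyclic flow of value $q$ from the first index to the last. This flow decomposes into paths of total weight $q$, and each path has cost at most $V_n(z)$. ∎

**Lemma 3.** *The buffered feedback has the form $\tilde y_t=\sum_s\tilde P_{s,t}g_s$, for a schedule $\tilde P$ with backlog at most $\sigma$ and longest delay at most $2d$.*

*Proof.* The buffer is a nonnegative combination of loss vectors, and each round releases the same fraction of all its pieces. This defines $\tilde P$.

If a round empties the buffer, the backlog of $\tilde P$ equals $\sigma_t$. Otherwise the released vector has norm $2$, and hence mass at least $2$, so the backlog of $\tilde P$ falls by at least $1$. Thus this backlog never exceeds $\sigma$. Moreover, at most $\sigma\le d$ consecutive rounds fail to empty the buffer. ∎

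### 6.3 Proof of Theorem 1(i)

We prove the bound for both $x$ and $\bar w$. Let $\zeta$ stand for $z$ or $w$ accordingly, and put $D_k=H(\zeta_{k-2},\zeta_{k-1})$. By Fact 1(e), the interpolated sequence moves at speed at most $\pi D_k/(2b_k)$ during window $k$.

Within an epoch, $\sum_kH^2(z_k,w_k)\le X$ by Fact 1(d). By the triangle inequality, Lemma 1 and (2), the restriction of $\zeta$ to epoch $e$ satisfies

$$V_n(\zeta|_e)\le12\lg^3(2n)\,\mathcal E+6X\le C\Lambda\big(e\lg^3(2n)+e^2\big).\tag{3}$$

Taking $n=1$, and bounding the first two windows trivially, shows that $\sum D_k^2\le C\Lambda e^2$ over the windows of epoch $e$.

Fix $n$ and a family of intervals as in the definition of $V_n$. Put $e_*=\lceil\lg(2n)\rceil$. At most one interval straddles the end of epoch $e_*$, and it contributes at most $2$.

*Later intervals.* Each meets at most two windows. By the speed bound, their total contribution is at most

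$$C\sum_{k:\,b_k>2^{e_*}}\frac n{b_k}D_k^2\le C\Lambda\sum_{e>e_*}n2^{-e}e^2\le C\Lambda e_*^2.$$

*Earlier intervals.* Cut each at the first and last window boundary that it contains, losing a factor of $3$. There are three kinds of parts.

- Parts lying within one window contribute at most $C\sum_kD_k^2\le C\Lambda e_*^3$.
- At most $e_*$ parts join values of $\zeta$ from different epochs, where the initial values count as epoch $0$. Each contributes at most $2$.
- The remaining parts are covered by (3), summed over $e\le e_*$. They contribute at most $C\Lambda e_*^5$.

Since $e_*\le2\lg(2n)$, the claim follows. ∎

### 6.4 Proof of Theorem 1(ii)

Let $K+3$ be the window containing round $T$, and let $E$ be its epoch. If $K\le0$ then $T\le14$ and the claim is trivial, so assume $K\ge1$. Put

$$\ell=\lg(d+2),\qquad F=E^32^E+\sigma E^4+\sigma E^2\ell^5 .$$

For $1\le k\le K$, let $p_{s,k}=\sum_{r\in W_k}\tilde P_{s,r}$. Then $Y_k=\sum_sp_{s,k}g_s$, and the mass $n_k=\sum_sp_{s,k}$ is at most $b_k+\sigma$. Define

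$$Q_k=\sum_sp_{s,k}\|g_s\|^2_{w_k},\qquad A_k=\sum_sp_{s,k}H^2(\bar w_s,w_k),\qquad A'_k=\frac1{b_k}\sum_{s,t}p_{s,k}\,\omega_{k,t}\|g_s-g_t\|_\infty^2 .$$

These measure the variance of the arriving pieces, the player's movement, and the movement of the losses.

**Lemma 4.** $\sum_{k\le K}(A_k/c_k+c_kA'_k)\le CL\Lambda F$.

*Proof.* We split each distance at the round $r\in W_k$ in which the piece arrives. This gives a long-range part, from $s$ to $r$, and a short-range part.

*Long-range parts.* Lemmas 2 and 3, Section 6.3 and the hypothesis on $g$ give

$$\sum_{s,r}\tilde P_{s,r}H^2(\bar w_s,\bar w_r)\le C\sigma\Lambda\ell^5,\qquad\sum_{s,r}\tilde P_{s,r}\|g_s-g_r\|_\infty^2\le C\sigma L^2\Lambda\ell^5 .$$

Using (1), $1/c_k\le LE^2$ and $c_k\le1/L$, these parts contribute at most $CL\Lambda\sigma E^2\ell^5$.

*Short-range part of $A_k$.* For $r\in W_k$,

$$H(\bar w_r,w_k)\le\tfrac\pi2H(w_{k-2},w_{k-1})+H(w_{k-1},w_k).$$

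By Lemma 1 and (2), the squares of the right side sum to at most $C\Lambda e$ over epoch $e$. Multiplying by $n_k/c_k$ gives at most $CL\Lambda e^3(2^e+\sigma)$.

*Short-range part of $A'_k$.* Here $\|g_r-g_t\|_\infty$ is at most the diameter of $g$ on $W_k\cup W_{k+1}\cup W_{k+2}$. Group the windows of epoch $e$ by $k \bmod 3$. The squared diameters then sum to at most $3V_{7\cdot2^e}(g)\le CL^2\Lambda e^5$. Multiplying by $3c_kn_k$ again gives at most $CL\Lambda e^3(2^e+\sigma)$.

Summing over $e\le E$ proves the lemma. ∎

The next lemma compares $F$ with the negative regret that a completed epoch will provide.

**Lemma 5.** *Let $\Gamma=\frac18(E-3)^42^{E-3}$ if $E\ge4$ and $2^{E-3}\ge2\sigma$, and $\Gamma=0$ otherwise. For each constant $C'$ there is a constant $C''$ such that $C'F-\Gamma\le C''(\sigma+1)\ell^7$.*

*Proof.* Constants in this proof may depend on $C'$. Choose $E_0\ge4$ so that $C'E^32^E\le\frac1{16}(E-3)^42^{E-3}$ for all $E\ge E_0$.

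If $E<E_0$ or $2^{E-3}<2\sigma$, then $2^E\le C(\sigma+1)$. Since $\sigma\le d$, this gives $E\le C\ell$, and so $F\le C(\sigma+1)\ell^7$.

Otherwise $C'F-\Gamma\le C'\sigma(E^4+E^2\ell^5)-\Gamma/2$. This is negative unless $2^E\le C\sigma\ell^5$. In that case $E\le C\ell$ again, and the claim follows. ∎

*Proof of Theorem 1(ii).* The mass generated by round $T$ but not included in $Y_1,\dots,Y_K$ is at most $\sigma+3\cdot2^E$. The tilts with $k>K$ have total weight at most $2\cdot2^E$ up to round $T$. Hence, by Fact 1(d), for every $u$,

$$\sum_{t\le T}\langle g_t,x_t-u\rangle\le\sum_{k\le K}\Big[\langle Y_k,w_k-u\rangle+\sum_sp_{s,k}\langle g_s,\bar w_s-w_k\rangle-c_k\sum_t\omega_{k,t}\mathrm{Cov}_{w_k}(g_t,h_k)\Big]+CF.$$

By Fact 1(b) at $w_k$, the AM–GM inequality and $c_k\le1$,

$$\sum_sp_{s,k}\langle g_s,\bar w_s-w_k\rangle\le\frac{c_k}8Q_k+\frac9{c_k}A_k .$$

Polarization gives $\mathrm{Cov}_{w_k}(g_t,g_s)\ge\frac12\|g_s\|_{w_k}^2-\frac12\|g_s-g_t\|_\infty^2$. Substituting $h_k=\sum_sp_{s,k}g_s/(2b_k)$ and using (1),

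$$\sum_t\omega_{k,t}\mathrm{Cov}_{w_k}(g_t,h_k)\ge\tfrac14Q_k-\tfrac14A'_k .$$

Combining these three displays with Lemma 4 yields

$$\sum_{t\le T}\langle g_t,x_t-u\rangle+\sum_{k\le K}\frac{c_k}{16}Q_k\le\sum_{k\le K}\Big[\langle Y_k,w_k-u\rangle-\frac{c_k}{16}Q_k\Big]+CL\Lambda F.\tag{4}$$

Apply Lemma 1 to each epoch. The terms $\beta\Lambda$ sum to at most $CL\Lambda E^32^E$. We discard all negative terms on the right of (4), except those of epoch $e=E-3$ when $\Gamma>0$.

That epoch is complete by window $K$, and each of its windows has $n_k\le2b$. Since $\|\cdot\|_{w_k}$ is a seminorm, Cauchy–Schwarz gives $\|h_k\|^2_{w_k}\le n_kQ_k/(4b^2)\le Q_k/(2b)$. As $\beta=eb/c$, the stopping rule shows that

$$\beta\mathcal E+\sum_{k\text{ in epoch }e}\frac c{16}Q_k\ \ge\ \frac b{8c}(e\mathcal E+X)\ \ge\ \frac b{8c}e^2\Lambda=L\Lambda\Gamma .$$

Therefore

$$\mathrm{Reg}_T+\sum_{k\le K}\frac{c_k}{16}Q_k\le L\Lambda(CF-\Gamma).\tag{5}$$

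Lemma 5 now gives the bound on $\mathrm{Reg}_T$.

For the observed regret, let $\epsilon=1/(64LE^2)$. By Fact 1(b) and Lemma 2,

$$\widehat{\mathrm{Reg}}_T-\mathrm{Reg}_T\le\sigma+\sum_{s,t}P_{s,t}\langle g_s,x_t-x_s\rangle\le\sigma+\epsilon\sum_s\|g_s\|_{x_s}^2+\frac2\epsilon\,\sigma V_{d+1}(x).$$

The last term is at most $CL\Lambda F$ by part (i). Since $x_s\le2\bar w_s$ coordinatewise, Fact 1(a) gives

$$\|g_s\|^2_{x_s}\le4\|g_s\|_{w_k}^2+4H^2(\bar w_s,w_k).$$

Hence the middle term is at most $\sum_{k\le K}\frac{c_k}{16}(Q_k+A_k)+\sigma+3\cdot2^E$. By (5) and Lemma 4, $\widehat{\mathrm{Reg}}_T\le L\Lambda(CF-\Gamma)$, and Lemma 5 applies again. ∎

### 6.5 Proof of Theorem 3

Let $\tau$ be the first round with $\widehat{\mathrm{Reg}}_\tau>\Theta_\tau$, or $\tau=T+1$ if there is none. The fallback rule plays the uniform distribution in round $\tau+1$. For $t>\tau$ it feeds the raw vector $y_t$ to (DA) and plays the output as $x_{t+1}$. Its $e$-th run uses $\beta=2^e$ and ends once $\mathcal E\ge4\Lambda$.

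By Lemma 1, a completed run contributes at most $-3\cdot2^e\Lambda$ to $\sum_{t>\tau}\langle y_t,x_{t+1}-u\rangle$. The last run contributes at most $2^e\Lambda$. The whole sum is therefore at most $2\Lambda$.

No run can contribute less than $-T$, so there are at most $\lg(2T)$ runs. Lemma 1 and Theorem 1(i) then give $V_T(x)\le C\Lambda\lg^5(2T)$ for the whole sequence $x_1,\dots,x_{T+1}$.

Put $t'=t$ for $t<\tau$ and $t'=t+1$ for $t>\tau$. The mass that arrives in round $\tau$ or never arrives is at most $2\sigma+1$. By Fact 1(b),

$$\mathrm{Reg}_T\le\Theta_T+2\Lambda+2\sigma+1+\sum_{s,\,t\ne\tau}P_{s,t}H(x_s,x_{t'}).$$

We weight the last sum as in the congestion argument of [EJQRZ26]. Let $\kappa_{s,t}=\sigma_{s-1}+1+t-s$, so that $\sum P_{s,t}\kappa_{s,t}\le T+2d_{\rm tot}$.

The pieces with $s\le r\le t$ have total mass at most $\sigma_{r-1}+1$, and each of them has $\kappa_{s,t}\ge\sigma_{r-1}+1$. So Lemma 2 applies with $q=1$ to the weights $P_{s,t}/\kappa_{s,t}$. By Cauchy–Schwarz,

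$$\sum_{s,\,t\ne\tau}P_{s,t}H(x_s,x_{t'})\le\sqrt{(T+2d_{\rm tot})V_T(x)} .$$

The regret bound follows because $\sigma^2\le2d_{\rm tot}$ and the case $\Lambda>T$ is trivial. The claim about self-play follows by applying Theorem 2 at the first round in which some player would switch. ∎

## 7 Smooth convex games

**Setting.** Player $p$ now chooses $x^p$ in a compact convex set. It has a differentiable $1$-strongly convex regularizer $\psi$ whose Bregman divergence satisfies $D_\psi(u\mid w_0)\le M$ for all $u$. Its loss is convex in $x^p$, and its gradient satisfies

$$\|g^p(x)\|_*\le G,\qquad\|g^p(x)-g^p(\tilde x)\|_*\le L_0\sum_{j=1}^N\|x^j-\tilde x^j\| .$$

These are the regularity assumptions of [EJQRZ26]. We assume nothing about the social regret. Each player observes $y_t$ and the arriving mass $\sum_sP_{s,t}$.

**Algorithm.** Divide $\psi$ by $M$ and the norm by $\sqrt{2M}$. Set $\Lambda=1$ and $L=2NL_0M+G\sqrt{2M}$. Then $D_\psi(u\mid w)\ge\|u-w\|^2$, the diameter is at most $2$, and $\|g^p\|_*\le L$. Also $V_n(g^p)\le L^2\max_jV_n(x^j)$, with variation measured in the dual and primal norms.

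Run Algorithm 1 without the buffer, with $D_\psi$, the norm and $w_0$ in place of $\mathrm{KL}$, $H$ and the uniform distribution. Replace the tilt by

$$z_k=\arg\min_z\Big\{\frac1b\langle Y_k,z\rangle+\frac1{2c}\|z-w_k\|^2\Big\},$$

and increase $X$ by $\|z_k-w_k\|^2$. Call window $k$ *regular* if its mass satisfies $n_k\in[b/2,2b]$. End the epoch also after any irregular window.

**Theorem 4.** *If all players use this algorithm, then for all schedules and every horizon,*

$$\mathrm{Reg}^p_T\le C\big(NL_0M+G\sqrt M\big)(\sigma^p+1)\lg^7(d^p+2).$$

*Proof.* Lemmas 1 and 2, the bounds (2), Section 6.3 and Lemma 4 carry over with different constants. Indeed, they use only that the divergence dominates the squared distance, that the diameter is bounded, and that the interpolation is Lipschitz. By convexity it suffices to bound the linearized regret.

Let $j$ be regular and put $\bar g_j=Y_j/n_j$. The optimality of $z_j$ and $n_j/b_j\in[\frac12,2]$ give, for every feasible $w$,

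$$\langle\bar g_j,z_j-w\rangle\le\frac1{c_j}\|w-w_j\|^2-\frac1{4c_j}\|z_j-w_j\|^2 .$$

Adding $\langle g_s-\bar g_j,z_j-w\rangle$ and using the AM–GM inequality,

$$\langle g_s,z_j-w\rangle\le\frac2{c_j}\|w-w_j\|^2+3c_j\|g_s-\bar g_j\|_*^2-\frac1{8c_j}\|z_j-w_j\|^2 .\tag{6}$$

For each piece of $g_s$, write

$$\langle g_s,x_s-u\rangle=\sum_j\omega_{j,s}\langle g_s,z_j-w\rangle+\langle g_s,w-u\rangle .$$

Take $w=w_k$ if the piece arrives in a window $k\le K$, and $w=\bar w_s$ for the remaining mass of $g_s$. The terms $\langle g_s,w-u\rangle$ sum to at most $\sum_{k\le K}\langle Y_k,w_k-u\rangle+CLF$.

Each epoch has at most one irregular window. So the indices $j$ that are irregular or lie outside $\{1,\dots,K\}$ have total weight at most $C2^E$, and they cost at most $CLF$. For all other $j$ we apply (6) and bound its two positive terms.

For the first term, use $\|w-w_j\|\le\|w-\bar w_s\|+\|\bar w_s-w_j\|$. Since $j<k$ implies $c_j\ge c_k$, the first distance contributes at most $4\sum_kA_k/c_k$. For the second distance,

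$$\sum_s\omega_{j,s}\|\bar w_s-w_j\|^2\le3b_j\big(\|w_j-w_{j-1}\|^2+\|w_{j+1}-w_j\|^2\big),$$

which contributes at most $CLe^32^e$ in epoch $e$.

For the second term, Jensen's inequality gives $\sum_s\omega_{j,s}\|g_s-\bar g_j\|_*^2\le2A'_j$.

By Lemma 4 and (1), the linearized regret is therefore at most

$$\sum_{k\le K}\langle Y_k,w_k-u\rangle-\sum_{j\le K\text{ regular}}\frac{b_j}{8c_j}\|z_j-w_j\|^2+CLF .$$

If $\Gamma>0$, every window of epoch $E-3$ is regular, because $|n_k-b_k|\le\sigma$. That epoch thus ended by reaching its threshold, and it contributes $-\beta\mathcal E-\frac b{8c}X\le-L\Gamma$. Lemmas 1 and 5 complete the proof. ∎

## 8 Discussion

Fast rates in games do not require players to know when their feedback was generated. One fixed rule has regret nearly linear in each player's own backlog, in general-sum games and under private, adversarial, aggregated delays.

Three gaps remain.

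- We did not optimize the power of $\log d$. Proposition 1 leaves open whether this factor can be removed in self-play by using more than the stability of the opponents.
- With thresholds $\Theta_t=\sqrt T$, the safeguard preserves the self-play bound only when that bound is at most $\sqrt T$.
- Theorem 4 uses arrival counts, and we do not know whether they are necessary on general action sets.

## AI methodology statement

This paper, including its proofs, was produced by an AI model. The proofs have not been formally verified.

## Appendix A. Additional related work

**Delayed feedback.** The closest work is [EJQRZ26], from which we take multi-anchor regularization and congestion weights. An optimistic step larger than the learning rate was used to counter delays in [HIMM22, FAA25]. Convergence in games with delayed bandit feedback was studied in [HMZ20]. Spreading one round's feedback over later rounds is in the spirit of [CCCGM22]. In our model, all coordinates of a vector are spread in the same proportions.

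**Learning in games.** A multiplicative optimistic correction, similar to our tilt, appears in [SP26]. Slowing down a player whose regret is very negative is the idea behind cautious optimism [SPF25]. See [HL26] for further improvements without delay. Restarts paid for by negative regret are known from bandit convex optimization [BLE17]. The second half of Lemma 1 is the classical Rademacher–Menshov chaining argument.

## Appendix B. Proofs of the lower bounds

### B.1 Proof of Proposition 1

Brownian motion almost surely has infinite 2-variation on every nondegenerate interval [Tay72]. Start it at $\frac12$, stop it on hitting $\{0,1\}$, and sample it on a fine dyadic grid of $[0,1]$. By monotone convergence we obtain a $[0,1]$-valued martingale $U_0,\dots,U_n$, with natural filtration $(\mathcal F_i)$, such that $V=V_\infty(U)$ is almost surely positive and $\mathbb E\sqrt V\ge20R$.

Let the intervals $[s_j,t_j]$ attain $V$. Put

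$$\alpha_i=-\frac{U_{t_j}-U_{s_j}}{20\sqrt V}\quad\text{for }s_j\le i<t_j,$$

and $\alpha_i=0$ for all other $i$, including $-1$ and $n$. Let $\mu_i=-\mathbb E[\alpha_i-\alpha_{i-1}\mid\mathcal F_i]$.

Round $1$ has $\xi_1=0$, and its vector is withheld. Then come stages $i=0,\dots,n$, each consisting of $J$ pairs of rounds. By default both rounds of a pair have $\xi=\mu_i/(2J)$, and both are delivered at the end of the pair.

If $\alpha_i\ne\alpha_{i-1}$, we modify one uniformly random pair of stage $i$. Its rounds get, in random order, the values $\mu_i/J-\alpha_{i-1}$ and $\alpha_i$. At the end of the pair, the former is delivered together with the withheld vector, whose value is $\alpha_{i-1}$. The latter becomes the new withheld vector.

The modification changes neither the sum nor the count that the learner sees. The backlog is at most $2$. As $J\to\infty$, we have $\sum_t\xi_t^2\le2/400+o(1)$ uniformly, so we may fix $J$ to make this at most $\frac14$.

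Let $\bar x_i$ be the learner's average probability of the first action during stage $i$. It is determined by $\mathcal F_i$ and the learner's own randomness. Averaging over the position of the modified pair, the learner's expected loss in stage $i$, above the baseline $\frac12$ per round, is

$$\mathbb E\big[(\mu_i+\alpha_i-\alpha_{i-1})\bar x_i\big]=0 .$$

The comparator that puts probability $U_n$ on the first action has expected loss, above the baseline,

$$\mathbb E\Big[U_n\sum_i\mu_i\Big]=-\mathbb E\sum_iU_i(\alpha_i-\alpha_{i-1})=\mathbb E\sum_{i<n}\alpha_i(U_{i+1}-U_i)=-\frac{\mathbb E\sqrt V}{20}\le-R .$$

Some realization of the construction therefore forces expected regret at least $R$. ∎

### B.2 Proof of Proposition 2

We use a saturated version of Nesterov's chain function and the standard resisting-oracle argument. Write $T=j^5$, and put $k=j^2$ and $\delta=j^{-3}$. Let $\phi$ be the Huber function, with $\phi(0)=0$ and $\phi'(a)=\max\{-\delta,\min\{a,\delta\}\}$.

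For orthonormal $v_1,\dots,v_k\in\mathbb R^{T+k}$, put $x_{(i)}=\langle v_i,x\rangle$ and $x_{(0)}=k\delta$. Define

$$f(x)=\sum_{i=1}^k\phi\big(x_{(i)}-x_{(i-1)}\big).$$

This function is convex, $4$-smooth and $2$-Lipschitz. It vanishes at the unit vector $k\delta\sum_iv_i$. If $x_{(k)}=0$, Jensen's inequality gives $f(x)\ge k\phi(\delta)=1/(2j^4)$.

Divide time into $k$ phases of $j^3$ rounds. At the end of phase $i$, choose $v_i$ orthogonal to $v_1,\dots,v_{i-1}$ and to all actions played so far. During phase $i$, the gradient $g_t$ is then the sum of a vector determined by $x_t,v_1,\dots,v_{i-1}$ and a multiple of $v_i$ of norm at most $\delta$.

Let $r_t$ be the sum of these multiples from the start of the current phase through round $t$, with $r_0=0$. Then $\|r_t\|\le1$. Deliver $g_t-r_t$ in round $t$ and $r_t$ in round $t+1$. The feedback during phase $i$ does not depend on $v_i,\dots,v_k$, so the construction is consistent.

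Every action is orthogonal to $v_k$. Hence the regret is at least $T/(2j^4)=T^{1/5}/2$. ∎

## Appendix C. Auxiliary results

**Fact 1.** *Let $x,x'\in\Delta_m$, $v\in[0,1]^m$ and $H=H(x,x')$.*

*(a) $\|v\|_x\le\|v\|_{x'}+H$. If $x\le2x'$ coordinatewise, then $\|v\|_x^2\le2\|v\|_{x'}^2$.*

*(b) $|\langle v,x-x'\rangle|\le\min\{H,\ 2\|v\|_xH+H^2\}$.*

*(c) $H^2\le\mathrm{KL}(x\|x')$, and $H^2$ is subadditive over product distributions.*

*(d) For $c\in[0,1]$, the vector $z=x\odot(\mathbf 1-c(v-\langle v,x\rangle\mathbf 1))$ is a distribution. It satisfies $z\le2x$, $H(z,x)\le c\|v\|_x$, and $\langle g,x-z\rangle=c\,\mathrm{Cov}_x(g,v)$ for all $g$.*

*(e) The curve $\theta\mapsto\cos^2(\theta)x+\sin^2(\theta)x'$ on $[0,\pi/2]$ has Hellinger speed at most $H$.*

*Proof.* (a) Use $\|v\|_x=\min_a\|\sqrt x\odot(v-a\mathbf 1)\|_2$ with $a=\langle v,x'\rangle$.

(b) The first bound follows from $\frac12\|x-x'\|_1\le H$. For the second, center $v$ under $x$ and write $x'-x=2\sqrt x\odot\eta+\eta\odot\eta$, where $\eta=\sqrt{x'}-\sqrt x$.

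(c) The affinity $\langle\sqrt x,\sqrt{x'}\rangle=1-H^2/2$ is multiplicative over products. By Jensen's inequality, $\mathrm{KL}(x\|x')\ge-2\log(1-H^2/2)\ge H^2$.

(d) The distance bound follows from $|\sqrt{1-a}-1|\le|a|$ for $a\le1$. The other claims are immediate.

(e) For $a,b\ge0$, Cauchy–Schwarz gives $(a+b)\sin\theta\cos\theta\le(a^2\cos^2\theta+b^2\sin^2\theta)^{1/2}$. Hence the derivative of the right side is at most $|a-b|$ in absolute value. Apply this in each coordinate, with $a=\sqrt{x_i}$ and $b=\sqrt{x'_i}$. ∎
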